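# Recovering Inputs from Inactivity in Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The fraction of features that are zero on every input is a single number. It records no weights and no feature values. We show that this number, followed over any interval of residual initialization scales, determines the inputs. We work in the joint width–depth limit of a Gaussian residual network with ReLU, leaky ReLU, GELU or SELU branches and a terminal ReLU. For $N\ge3$ normalized inputs with distinct pairwise correlations, the silent fraction determines $N$ and the input Gram matrix up to relabeling. For nonnegative inputs with light tails, it determines the entire joint law of their coordinates. Exact calibration of inactivity therefore requires the whole input law. For $N\ge4$ signed inputs, we characterize the information that is lost. The proofs rest on an independence theorem for the ReLU correlation equation, obtained by continuing its solutions through correlation $-1$ onto a second real branch.

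## 1 Introduction

A terminal feature is *silent* on an input set if it vanishes on every member of the set. In a wide, deep residual network, the silent fraction converges to a deterministic function $D_\nu(a)$ of the initialization scale $a$ and the joint law $\nu$ of the input coordinates (Anonymous, 2026). That work solves $D_\nu(a)=d$ for the scale. It also constructs pairs of laws that agree on every proper subset of the inputs and have different silent fractions. Thus the curve $D_\nu$ depends on some information beyond the lower-order marginals.

We ask how much information it contains: which input laws have the same curve? One would expect large families of them. The curve is a function of one variable, while a density for $\nu$ is a function of $N$ variables. With a linear branch, such families do exist. We prove that the standard nonlinear branches remove them.

Our contributions are:

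- Identification of the input law. For at least three normalized, nonnegative, light-tailed inputs with distinct correlations, the curve on any interval determines $\nu$ up to relabeling the inputs (Theorem 3.1). For a finite data table, finitely many scales suffice (Corollary 3.3).
- A necessary and sufficient condition for two signed laws to share a curve when $N\ge4$. In particular, the curve determines every proper marginal (Theorem 3.2).
- A supporting independence theorem. Distinct trajectories of the ReLU correlation equation satisfy no nontrivial relation built from polynomials, Gaussian orthant probabilities and their derivatives (Theorem 4.1).

Identification can fail for two inputs or for equal correlations, and it is severely ill-conditioned (Proposition 3.5).

## 2 Model

**Architecture.** Each of $N$ inputs $u^{(1)},\dots,u^{(N)}\in\mathbb R^n$ passes through the same network,

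$$x_0=u,\qquad x_{k+1}=x_k+\frac a{\sqrt L}B_k\phi(A_kx_k),\qquad 0\le k<L. \tag{1}$$

The entries of $A_k\in\mathbb R^{m\times n}$ and $B_k\in\mathbb R^{n\times m}$ are independent centered Gaussians with variances $1/n$ and $1/m$. The features are $\mathrm{ReLU}(x_L)$. We write $\widehat d(a)$ for the fraction of them that vanish on all $N$ inputs.

**Branch activations.** We fix $\phi$ to be ReLU, leaky ReLU with slope in $[0,1)$, exact GELU, or SELU. Each has the form

$$\phi(z)=\lambda\max(z,\beta z)+e(z),\qquad \lambda>0,\quad 0\le\beta<1, \tag{2}$$

where $e$ is bounded and Lipschitz, and $e'(z)\to0$ as $|z|\to\infty$.

**Input laws.** A uniformly chosen coordinate, read across the inputs, gives a vector $U\in\mathbb R^N$. Let $\nu$ be its limiting law. We call $\nu$ *admissible* if $N\ge2$ and $C_0=\mathbb EUU^{\mathsf T}$ is positive definite with unit diagonal. For ReLU and leaky ReLU the unit diagonal is only a normalization, since rescaling an input changes none of its gates.

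The $\binom N2$ entries of $C_0$ above the diagonal are the *correlations* of $\nu$. The law is *untied* if they are pairwise different. It is *light-tailed* if $\mathbb Ee^{\delta\|U\|}<\infty$ for some $\delta>0$.

**The inactivity curve.** Put $\mathsf K_\phi(C)=\mathbb E[\phi(Z)\phi(Z)^{\mathsf T}]$ for $Z\sim N(0,C)$, and solve

$$C'=\mathsf K_\phi(C),\qquad C(0)=C_0,\qquad W_a=C(a^2)-C_0. \tag{3}$$

Since $\phi$ is continuous and nonconstant, $\mathsf K_\phi(C)\succ0$ whenever $C\succ0$. Hence $W_a\succ0$ for $a>0$. Define

$$D_\nu(a)=\mathbb P(U+G_a\le0),\qquad G_a\sim N(0,W_a)\ \text{independent of }U, \tag{4}$$

where the inequality holds in every component.

Theorem 4.1 of Anonymous (2026) connects (4) to the network. If $N$ is fixed and the empirical coordinate laws converge to $\nu$ in 2-Wasserstein distance, then $\widehat d(a)\to D_\nu(a)$ in $L^2$ as $n,L\to\infty$, at any relative rate and with any $m\ge1$. We use this convergence only in Corollary 3.4. The other results concern (4) directly.

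## 3 Information in the inactivity curve

### 3.1 Nonnegative inputs

Permuting the inputs leaves the silent fraction unchanged. Under the hypotheses of part (iii) below, this is the only ambiguity.

**Theorem 3.1.** *Let $\nu$ and $\tilde\nu$ be admissible laws on $\mathbb R^N$ and $\mathbb R^{\tilde N}$. Suppose $D_\nu=D_{\tilde\nu}$ on a set of scales with an accumulation point in $(0,\infty)$.*

*(i) Then $N=\tilde N$, and the two laws have the same correlations, counted with multiplicity.*

*(ii) If $N\ge3$ and $\nu$ is untied, there is a unique relabeling of the inputs of $\tilde\nu$ after which $\tilde C_0=C_0$.*

*(iii) If, in addition, both laws are light-tailed and supported on $[0,\infty)^N$, then $\tilde\nu=\nu$ after this relabeling.*

The absence of ties is an open condition that can be checked from the Gram matrix. The laws may be discrete or continuous, and they may have exact zeros. Appendix C gives the proof.

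For ReLU or leaky ReLU and strictly positive inputs, $D_\nu$ is a continuous increasing bijection from $(0,\infty)$ to $(0,1/2)$ (Anonymous, 2026, Theorem 4.2). Its inverse is the calibrated scale $a_d$. Two untied, light-tailed positive laws with $N\ge3$ that are not relabelings of each other can therefore share $a_d$ only at isolated targets $d$. Any statistic that suffices for exact calibration on an interval of targets must determine the whole law, up to relabeling.

### 3.2 Signed inputs

Without positivity, one reflection component of the full $N$-input interaction is invisible. Write $\check\mu$ for the image of a signed measure $\mu$ under $u\mapsto-u$. By Theorem 3.1(ii), it is enough to compare laws with a common Gram matrix.

**Theorem 3.2.** *Let $N\ge4$, and let $\nu,\tilde\nu$ be admissible, untied and light-tailed, with the same $C_0$. Put $\mu=\nu-\tilde\nu$. Then $D_\nu\equiv D_{\tilde\nu}$ if and only if the laws agree on every proper subset of the inputs and*

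$$\check\mu=(-1)^{N+1}\mu. \tag{5}$$

The invisible differences exist. If $\psi$ is smooth, odd and compactly supported, a small multiple of $\partial_1\cdots\partial_N\psi$ can be added to a Gaussian density without changing its curve.

The parity construction of Anonymous (2026) shows that the proper marginals need not determine the curve. Theorem 3.2 shows that, for untied laws, the curve determines all the proper marginals.

### 3.3 Finitely many scales and finite networks

A *data table* is a matrix $Y\in(0,\infty)^{k\times N}$ of rank $N$ whose columns have unit root mean square. Its columns might be $N$ images with $k$ pixels each. Repeating every row equally often produces wide inputs whose law $\nu_Y$ is the empirical law of the rows.

**Corollary 3.3.** *Fix $k>N\ge3$ and an open interval of scales. For almost every choice of $2N(k-1)+1$ scales in that interval, the following holds. If $Y$ is an untied data table, any $k\times N$ data table with the same limiting silent fractions at these scales equals $Y$ up to permutations of rows and columns.*

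Counts from finite networks also give a consistent estimator. Let $a_1,a_2,\dots$ be distinct points of a compact subinterval of $(0,\infty)$.

**Corollary 3.4.** *Let $N\ge3$, and let $\mathcal P$ be a weakly compact family of admissible untied laws on a cube $[0,B]^N$. Suppose the empirical input laws converge in 2-Wasserstein distance to $\nu\in\mathcal P$. Choose $\widehat\nu$ measurably to minimize*

$$\sum_{j\le n}2^{-j}\,|D_{\nu'}(a_j)-\widehat d(a_j)|\qquad\text{over }\nu'\in\mathcal P.$$

*As $n,L\to\infty$, the Wasserstein distance from $\widehat\nu$ to the set of relabelings of $\nu$ tends to zero in probability.*

The estimator has no access to the weights, which may be drawn afresh for each scale. Appendix D proves both corollaries.

### 3.4 Boundary cases

**Proposition 3.5.**

*(i) For $N=2$, an admissible law and its symmetrization under exchange of the inputs have the same curve.*

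*(ii) Let $N\ge3$, and let an admissible $\nu$ have a density bounded away from zero on a ball in $(0,\infty)^N$. Suppose that all its correlations are equal, or that $\phi$ is replaced by the identity. Then a continuum of admissible laws, equal to $\nu$ outside the ball, share its curve.*

*(iii) Fix $N\ge3$ and $a_0>0$. There is a constant $C$ such that, for every large $k$, two admissible untied laws on $[0,C]^N$ have the same Gram matrix, are at 1-Wasserstein distance at least $1/(Ck)$, and satisfy*

$$\sup_{a\ge a_0}|D_\nu(a)-D_{\tilde\nu}(a)|\le(C/k)^{k/2}.$$

Part (iii) shows that fine details of the law can have a very small effect on the curve. Theorem 3.1 concerns exact information and does not provide an efficient reconstruction method.

## 4 Independence of correlation trajectories

The curve is analytic in $a$, so its values on an interval determine its behavior at large scale. We use the time variable

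$$t=\omega a^2,\qquad \omega=\frac{\lambda^2(1-\beta)^2}{2\pi}.$$

A function of $t$ is *exponentially small* if it is $O(e^{-\delta t})$ for some $\delta>0$.

Write $W_a=\varepsilon(t)^{-2}S(t)$, where $S(t)$ has unit diagonal, and let $\Phi_S$ be the distribution function of $N(0,S)$. Then

$$D_\nu(a)=\mathbb E\,\Phi_{S(t)}(-\varepsilon(t)U). \tag{6}$$

The factor $\varepsilon(t)$ is exponentially small. Up to exponentially small errors, the off-diagonal entries of $S(t)$ are time translates of one function $\rho$, which solves

$$\rho'=g(\rho),\qquad \rho(0)=-1,\qquad g(c)=\sqrt{1-c^2}-c\arccos c. \tag{7}$$

Different input correlations give different translates (Lemma A.2).

Expanding (6) in $\varepsilon$ separates the moments of $U$ by total degree. Within one degree, the moment $\mathbb EU^\alpha$ is multiplied by the orthant derivative

$$f_\alpha(S)=\partial^\alpha\Phi_S(0).$$

There are arbitrarily many such terms, and we observe them only along the curve $S(t)$. We must show that they cannot cancel along this curve unless they cancel identically.

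**Iterated integrals.** Let $P\in\mathbb Q[r_1,\dots,r_p]$, and fix a point of $\mathbb C^p$ where $P\ne0$. We define algebras of holomorphic germs at that point.

- $\mathcal I_0(P)$ is the $\mathbb C$-algebra generated by the coordinates and the germs $Q^{-1/2}$, where $Q\in\mathbb Q[r_1,\dots,r_p]$ divides $P$.
- $\mathcal I_{j+1}(P)$ is generated by $\mathcal I_j(P)$ and all germs whose first partial derivatives lie in $\mathcal I_j(P)$.

Their union $\mathcal I(P)$ contains all polynomials. When $P$ is the product of the principal minors of $S$, it contains every $f_\alpha$ (Lemma B.1).

**Theorem 4.1.** *Let $b_1<\dots<b_p$, and put $r(t)=(\rho(t+b_1),\dots,\rho(t+b_p))$. Suppose $t_0>-b_1$ and $P(r(t_0))\ne0$. If a germ $f\in\mathcal I(P)$ at $r(t_0)$ satisfies $f(r(t))=0$ for $t$ near $t_0$, then $f=0$. In particular, distinct translates of $\rho$ are algebraically independent over $\mathbb C$.*

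The usual small-angle approximation does not have this property. It replaces the equation for $\theta=\arccos\rho$ by $\theta'=-\theta^2/3$, and any two positive solutions then have constant $1/\theta_1-1/\theta_2$.

Our proof runs the exact equation backward until the smallest correlation reaches $-1$. There its trajectory has a branch point, while the other trajectories are regular. Going around this point and running forward again restores the other trajectories. The exceptional one now converges exponentially to $\cos\theta_*\approx-0.217$, where $\theta_*$ is the first positive root of $\tan\theta=\theta$. The others still approach $1$ at a polynomial rate. This difference in rates lets us remove one variable and apply induction (Appendix B).

## 5 Related work

**Inactive units and residual covariance.** Studies of dying ReLU units estimate inactivity from a given architecture and input domain (Steinwart, 2019; Lu et al., 2020; Rister & Rubin, 2020). The closest work is Anonymous (2026), which supplies the limit (4), its inverse in the scale, and the parity examples. The arc-cosine kernel is due to Cho & Saul (2009). The residual covariance flow is studied by Hayou et al. (2021) and Hayou & Yang (2023), and the leaky-ReLU correlation equation by Zhang et al. (2022). We use these forward descriptions and invert the dependence on the data.

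**Identification from low-dimensional observations.** Under a moment condition, a law is determined by its projections on any set of directions not contained in a projective hypersurface (Cuesta-Albertos et al., 2007). Our degree-by-degree argument has the same outline. Here each observation is one probability, and Theorem 4.1 supplies the required nondegeneracy. Recovery of Gaussian parameters from the distribution of a minimum is a related parametric problem (Basu & Ghosh, 1978; Restrepo et al., 2015). Generic point configurations are determined by their unlabeled distances (Boutin & Kemper, 2004). O'Hara (2025) recovers a finite metric space from its magnitude function when the distances are rationally independent. Theorem 3.1(ii) is analogous and needs only distinct entries. Its final combinatorial step is an instance of Whitney's (1932) line-graph argument. Part (iii) recovers a nonparametric law as well.

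**Analytic continuation.** The differential recursion for orthant probabilities goes back to Schläfli and to Plackett (1954). Aomoto (1977) studies their iterated-integral structure, and Koyama & Takemura (2013) give a closed differential system. Lemma B.1 is a form of these facts. Fefferman (1994) uses complex singularities to identify the weights of a tanh network from its input–output map. Rosenlicht (1974) proves algebraic independence for solutions of certain autonomous equations with rational right-hand sides. Equation (7) is not of that type, and our application needs independence over iterated integrals as well as polynomials.

## 6 Conclusion

For at least three normalized, nonnegative, light-tailed inputs with distinct correlations, the limiting silent fraction as a function of scale is a complete invariant of the input law. It consequently determines the feature kernel, the expected rank of any number of sampled limiting features, and the curve for every other activation. For four or more signed inputs, exactly one reflection component of the highest interaction is lost. We leave open whether light tails are necessary, and whether a Gram matrix with tied correlations is always determined up to relabeling.

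## A The covariance flow at large scale

### A.1 Gaussian identities

Write $\gamma_W$ for the density of $N(0,W)$. If $F$ is measurable with polynomial growth, then $\int F(z)\gamma_W(z-x)\,dz$ is real analytic in $x$ and $W\succ0$. Indeed, the integrand is holomorphic in a complex neighborhood of each $(x,W)$, with a locally uniform integrable bound.

Thus $\mathsf K_\phi$ and $\Phi_W(x)$ are real analytic. Analytic dependence for ordinary differential equations makes $W_a$ real analytic in $(C_0,a)$. If $F_\nu$ is the distribution function of $\nu$, symmetry of $G_a$ gives

$$D_\nu(a)=\int F_\nu(z)\gamma_{W_a}(z)\,dz. \tag{8}$$

Hence $D_\nu$ is real analytic on $(0,\infty)$.

We use two further standard formulas:

$$\frac{\partial\Phi_S}{\partial S_{ij}}=\partial_i\partial_j\Phi_S\qquad(i<j), \tag{9}$$

$$|(v\cdot\nabla)^k\Phi_W(x)|\le\int|(v\cdot\nabla)^k\gamma_W|\le\sqrt{k!}\,(v^{\mathsf T}W^{-1}v)^{k/2}. \tag{10}$$

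The first is Plackett's identity, with $S_{ij}=S_{ji}$ treated as one variable. The second follows from Cauchy–Schwarz, since the $k$th Hermite polynomial has Gaussian second moment $k!$.

### A.2 Two real branches

Let $\theta_*\in(\pi,3\pi/2)$ solve $\tan\theta_*=\theta_*$, and put $c_*=\cos\theta_*$.

**Lemma A.1.** *There is a real-analytic function $H:\mathbb R\to\mathbb R$ with the following properties.*

*(i) The solution of (7) is $\rho(t)=H(\sqrt t)$. It increases from $-1$ to $1$, and for large $t$ it is a convergent power series in $1/t$.*

*(ii) The second branch $\widehat\rho(t)=H(-\sqrt t)$ satisfies $0<|\widehat\rho(t)-c_*|\le Ce^{-\theta_*t}$.*

*Moreover, $c_*$ is transcendental.*

*Proof.* The function $x\cos x-\sin x$ has derivative $-x\sin x$. It is negative on $(0,\theta_*)$ and has a simple zero at $\theta_*$. Define

$$\tau(\theta)=\int_\pi^\theta\frac{\sin x}{x\cos x-\sin x}\,dx,\qquad 0<\theta<\theta_*.$$

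Then $\tau'<0$ on $(0,\pi)$ and $\tau'>0$ on $(\pi,\theta_*)$. At $\pi$ we have $\tau=\tau'=0$ and $\tau''=1/\pi$.

Near zero, the integrand is even and meromorphic, with leading term $-3/x^2$. It has no residue there, so $\tau(\theta)-3/\theta$ extends holomorphically to zero. At $\theta_*$ the residue is $-1/\theta_*$, so

$$\tau(\theta)=-\theta_*^{-1}\log(\theta_*-\theta)+O(1)\qquad(\theta\uparrow\theta_*). \tag{11}$$

Consequently $\zeta(\theta)=\operatorname{sign}(\pi-\theta)\sqrt{\tau(\theta)}$ is a real-analytic diffeomorphism from $(0,\theta_*)$ onto $\mathbb R$. Set $H=\cos\circ\,\zeta^{-1}$.

For $\theta(t)=\zeta^{-1}(\sqrt t)\in(0,\pi)$, we have

$$\frac{d}{dt}\cos\theta=-\frac{\sin\theta}{\tau'(\theta)}=\sin\theta-\theta\cos\theta=g(\cos\theta).$$

The function $1/\tau$ is holomorphic with a simple zero at the origin. Inverting it shows that $\theta(t)$ is holomorphic in $1/t$ near zero. This proves (i). Part (ii) follows from (11) and strict monotonicity of the cosine on $[\pi,\theta_*]$.

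Finally, $c_*^2=1/(1+\theta_*^2)$. If $c_*$ were algebraic, both $\theta_*$ and $e^{\mathrm i\theta_*}$ would be algebraic. This contradicts the Hermite–Lindemann theorem, which states that $e^z$ is transcendental for every algebraic $z\ne0$. □

### A.3 A common trajectory for the four activations

The diagonal entries of (3) have a common value $q(t)$, with $q(0)=1$. An off-diagonal entry with initial value $c_0$ equals $q(t)c(t)$, where $c(t)$ depends only on $c_0$. In (6), we therefore have $\varepsilon=(q-1)^{-1/2}$, and the corresponding entry of $S(t)$ is

$$s_{c_0}(t)=\frac{q(t)c(t)-c_0}{q(t)-1}.$$

**Lemma A.2.** *The function $\varepsilon(t)$ is exponentially small. There is an injective map $b:(-1,1)\to\mathbb R$ such that $s_{c_0}(t)-\rho(t+b(c_0))$ is exponentially small for each $c_0$.*

*Proof.* Put $\phi_q(z)=\phi(\sqrt q\,z)/\sqrt q$ and $\phi_\infty(z)=\lambda\max(z,\beta z)$. For $1\le q\le\infty$, let $k_q(c)=\mathbb E\phi_q(X)\phi_q(Y)$, where $X,Y$ are standard normals with correlation $c$. Equation (3) becomes

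$$q'=\omega^{-1}q\,k_q(1),\qquad c'=g_q(c):=\omega^{-1}\big(k_q(c)-c\,k_q(1)\big).$$

The arc-cosine formula (Cho & Saul, 2009) reads $\mathbb E\,\mathrm{ReLU}(X)\mathrm{ReLU}(Y)=c/2+g(c)/(2\pi)$. Writing $\phi_\infty(z)=\lambda\beta z+\lambda(1-\beta)\mathrm{ReLU}(z)$ then gives $g_\infty=g$.

By (2), $\phi_q-\phi_\infty=O(q^{-1/2})$ uniformly, and $\phi_q'\to\phi_\infty'$ in Gaussian $L^2$. Gaussian integration by parts gives $k_q'(c)=\mathbb E\phi_q'(X)\phi_q'(Y)$. Hence

$$\sup_{[-1,1]}|g_q-g|=O(q^{-1/2}),\qquad \sup_{(-1,1)}|g_q'-g'|\to0. \tag{12}$$

The function $q\mapsto k_q(1)$ is continuous and positive, with a positive limit. Thus $q$ grows at least exponentially, and both $\varepsilon$ and $c'-g(c)$ are exponentially small. Since $g$ is bounded away from zero on every interval $[-1,1-\eta]$, it follows that $c(t)\to1$.

Consider two different solutions $c<\tilde c$, allowing the constant solution $\tilde c=1$. The logarithmic derivative of $\tilde c-c$ is the average of $g'_{q(t)}$ over $[c,\tilde c]$. It tends to zero by (12), because $g'(c)=-\arccos c$. Therefore

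$$\tilde c(t)-c(t)=e^{o(t)},\qquad\text{and in particular}\qquad 1-c(t)=e^{o(t)}. \tag{13}$$

We also have $g(c)=\int_c^1\arccos x\,dx\ge\frac12(1-c)^{3/2}$. Thus

$$\frac d{dt}\big[\rho^{-1}(c(t))-t\big]=\frac{c'-g(c)}{g(c)}$$

is exponentially small. So $\rho^{-1}(c(t))-t$ converges exponentially to a limit $b(c_0)$. Since $\rho$ is Lipschitz, $c(t)-\rho(t+b(c_0))$ is exponentially small.

Two initial values with the same $b$ would contradict (13). The bound $|s_{c_0}-c|\le2/(q-1)$ completes the proof. □

## B Iterated integrals along correlation trajectories

### B.1 Closure properties and orthant derivatives

The following properties hold by induction on $j$.

1. The algebra $\mathcal I_j(P)$ is closed under partial differentiation.
2. Its germs continue analytically along every path in $\{P\ne0\}$, and the resulting germs again belong to $\mathcal I_j(P)$. For a new generator, continue its differential, which remains closed, and integrate.
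3. If $A$ is an affine map with rational coefficients whose image contains the base point, composition with $A$ maps $\mathcal I_j(P)$ into $\mathcal I_j(P\circ A)$.
4. If $P'$ has rational coefficients, then $\mathcal I_j(P)\subseteq\mathcal I_j(PP')$ at points where $PP'\ne0$.

For $I\subseteq\{1,\dots,N\}$, let $S_I$ be the principal submatrix, with $\det S_\varnothing=1$. Regard the entries of $S$ above the diagonal as independent variables.

**Lemma B.1.** *Put $P=\prod_I\det S_I$. At every positive-definite correlation matrix, the germ of each $f_\alpha$ belongs to $\mathcal I(P)$.*

*Proof.* We use downward induction on the support $I$ of $\alpha$. Let $\mathcal M$ be the $\mathcal I_0(P)$-span of the $f_{\alpha'}$ whose support strictly contains $I$. By induction $\mathcal M\subseteq\mathcal I(P)$. For full support, $\mathcal M=0$.

Let $1_I$ be the indicator multi-index, and put $h=\partial^{1_I}\Phi_S$. The density satisfies $(z_l+\sum_jS_{lj}\partial_j)\gamma_S=0$. For $l\in I$, set $z_I=x_I$ and integrate over $z_j\le x_j$, $j\notin I$. This gives $(x_l+\sum_jS_{lj}\partial_j)h=0$. Solving these equations yields

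$$\partial_ih=-\sum_{l\in I}(S_I^{-1})_{il}\Big(x_lh+\sum_{j\notin I}S_{lj}\partial_jh\Big),\qquad i\in I. \tag{14}$$

Differentiate (14) in variables from $I$ and evaluate at zero. The terms with $j\notin I$ lie in $\mathcal M$, and the other terms have lower order. Induction on the order shows that every $f_\alpha$ with support $I$ lies in $\mathcal I_0(P)f_{1_I}+\mathcal M$.

In particular, (9) and (14) give

$$\frac{\partial f_{1_I}}{\partial S_{ij}}+(S_I^{-1})_{ij}f_{1_I}\in\mathcal M\qquad(i<j,\ i,j\in I).$$

For these indices, $(S_I^{-1})_{ij}$ is the logarithmic derivative of $(\det S_I)^{1/2}$. If $i$ or $j$ lies outside $I$, then $\det S_I$ does not depend on $S_{ij}$, and $\partial f_{1_I}/\partial S_{ij}\in\mathcal M$ by (9).

Thus all first derivatives of $(\det S_I)^{1/2}f_{1_I}$ lie in $\mathcal M$. It follows that $f_{1_I}\in\mathcal I(P)$, which completes the induction. □

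### B.2 Growth at infinity

Let $\mathcal L$ be the algebra of functions, defined for large real $t$, of the form

$$\sum_{j=0}^Jh_j(t^{-1/2})\log^jt,\qquad h_j\text{ meromorphic at }0.$$

Termwise integration and integration by parts show that $\mathcal L$ is closed under antiderivatives. A nonzero element is asymptotic to $c\,t^s\log^jt$ with $c\ne0$. Hence every element has at most polynomial growth, and **an exponentially small element of $\mathcal L$ is zero**.

**Lemma B.2.** *Let $y(t)\in\mathbb C^p$ be a convergent power series in $1/t$, with $P(y(t))\not\equiv0$. There are $\ell,T>0$ such that, for $t\ge T$, we have $|P|\ge t^{-\ell}$ on the complex ball $B_t$ with center $y(t)$ and radius $t^{-\ell}$.*

*Continue a germ $f\in\mathcal I(P)$ from $y(T)$ along $y$, and from $y(t)$ to $B_t$. Then $f(y(t))\in\mathcal L$, and $\sup_{B_t}|f|$ has at most polynomial growth.*

*Proof.* The nonzero series $P(y(t))$ has modulus at least $t^{1-\ell}$ for some $\ell>0$ and all large $t$. The gradient of $P$ is bounded near $y(\infty)$, which gives the first assertion. The germs extend to $B_t$ because this ball is simply connected and avoids the zeros of $P$.

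The two conclusions about $f$ hold for the coordinates. They also hold for $Q^{-1/2}$ when $Q$ divides $P$. Indeed, $Q(y(t))^{-1/2}$ is meromorphic in $t^{-1/2}$, and $|Q|\ge c|P|$ on the balls. Both conclusions are preserved by sums and products.

Suppose they hold for the first derivatives of $f$. The chain rule gives $\frac d{dt}f(y(t))\in\mathcal L$, so $f(y(t))\in\mathcal L$. Integrating along radii from $y(t)$ gives the bound on $B_t$. Induction over the algebras $\mathcal I_j(P)$ proves the lemma. □

### B.3 Proof of Theorem 4.1

For $p=1$, the result follows from $\rho'>0$. Let $p\ge2$, and assume the theorem for $p-1$ variables. Translate time so that $b_1=0$. Write points of $\mathbb C^p$ as $(x,y)$, and set

$$y(t)=(\rho(t+b_2),\dots,\rho(t+b_p)).$$

This function is real analytic on $(-b_2,\infty)$, which contains $[0,\infty)$.

**The limiting curve avoids the singular set.** The polynomial $P$ is nonzero with rational coefficients, and $c_*$ is transcendental. Hence $P(c_*,\cdot)$ is a nonzero polynomial. It belongs to $\mathcal I(1)$, so the induction hypothesis gives $P(c_*,y(t))\not\equiv0$.

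Apply Lemma B.2 to the curve $(c_*,y(t))$, obtaining balls $B_t$. By Lemma A.1(ii), we may increase $T$ so that $(\widehat\rho(t),y(t))\in B_t$ for all $t\ge T$.

**Continuation to the second branch.** The curve

$$\Gamma(s)=(H(s),y(s^2)),\qquad s\in\mathbb R,$$

is real analytic. It satisfies $\Gamma(\sqrt t)=r(t)$ and $\Gamma(-\sqrt t)=(\widehat\rho(t),y(t))$. The function $P\circ\Gamma$ is nonzero at $\sqrt{t_0}$ and on $(-\infty,-\sqrt T]$. It therefore has finitely many zeros between $-\sqrt T$ and $\sqrt{t_0}$.

Move $s$ from $\sqrt{t_0}$ toward $-\infty$, passing these zeros on small complex semicircles. Continue $f$ along the image of this path, and call the continuation $f^*$. The identity $f\circ\Gamma=0$ persists, so

$$f^*(\widehat\rho(t),y(t))=0,\qquad t\ge T. \tag{15}$$

Extend $f^*$ to each $B_t$. The segments from $(\widehat\rho(t),y(t))$ to $(c_*,y(t))$ lie in these balls and vary continuously. The extensions therefore agree with continuation along the centers, as in Lemma B.2.

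**Separation of rates.** Put $A_j(t)=\partial_x^jf^*(c_*,y(t))$. These functions lie in $\mathcal L$ and are analytic on $[T,\infty)$. Suppose one is nonzero, and choose the least such $j$. With $\delta(t)=\widehat\rho(t)-c_*$, Taylor's formula, Lemma B.2 and (15) give

$$0=\frac{A_j(t)}{j!}\,\delta(t)^j+O\big(t^C|\delta(t)|^{j+1}\big).$$

Since $\delta(t)$ is nonzero and exponentially small, $A_j$ is exponentially small. This is a contradiction. All the $A_j$ therefore vanish, and

$$f^*(x,y(t))=0\qquad\text{for }(x,t)\text{ near }(c_*,T).$$

**Removing one variable.** For each rational $x$ near $c_*$, the germ $f^*(x,\cdot)$ at $y(T)$ belongs to $\mathcal I(P(x,\cdot))$ and vanishes along $y(t)$. It is zero by the induction hypothesis. These values of $x$ accumulate at $c_*$, so $f^*=0$. Reversing the continuation gives $f=0$. □

### B.4 Exponentially small errors

**Corollary B.3.** *Let $r(t)$ be as in Theorem 4.1, and let $P\ne0$ have rational coefficients. Let $\mathcal U$ be a connected component of $\{r\in\mathbb R^p:P(r)\ne0\}$. Suppose $z(t)\in\mathcal U$ and $z(t)-r(t)$ is exponentially small.*

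*Then $1/|P(z(t))|$ has at most polynomial growth. If $f$ is real analytic on $\mathcal U$, has germs in $\mathcal I(P)$, and $f(z(t))$ is exponentially small, then $f\equiv0$ on $\mathcal U$.*

*Proof.* The polynomial case of Theorem 4.1 gives $P(r(t))\not\equiv0$. Apply Lemma B.2 to $r(t)$. For large $t$ we have $z(t)\in B_t$, which proves the first assertion.

The set $B_t\cap\mathbb R^p$ is connected and avoids the zeros of $P$, so it lies in $\mathcal U$. The gradient of $f$ has a polynomial bound there. Thus $f(r(t))$ is exponentially small. It belongs to $\mathcal L$, so it vanishes. Theorem 4.1 and connectedness of $\mathcal U$ give $f\equiv0$. □

## C Identification of the input law

By analyticity, the hypothesis of Theorem 3.1 implies $D_\nu(a)=D_{\tilde\nu}(a)$ for every $a>0$.

### C.1 The number of inputs and their Gram matrix

List the different values among the correlations of both laws as $c_1,\dots,c_p$. Replace each off-diagonal entry $c_l$ of $C_0$ and $\tilde C_0$ by a variable $r_l$. This gives two matrix-valued affine maps $\mathsf S(r)$ and $\tilde{\mathsf S}(r)$ with integer coefficients.

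Let $P$ be the product of all their principal minors, and let $\mathcal U$ be the set where both matrices are positive definite. This set is open and convex, and contains zero. The polynomial $P$ is positive on it and vanishes on its boundary. Hence $\mathcal U$ is a connected component of $\{r\in\mathbb R^p:P(r)\ne0\}$.

Put $z(t)=(s_{c_l}(t))_{l\le p}$. The two noise correlation matrices in (6) are $\mathsf S(z(t))$ and $\tilde{\mathsf S}(z(t))$, so $z(t)\in\mathcal U$. By Lemma A.2, the curve $z$ satisfies the hypothesis of Corollary B.3, after ordering the variables by $b(c_l)$.

For any correlation matrix, $|\Phi_S(x)-\Phi_S(0)|\le\sum_i|x_i|$. Equality of the curves and (6) therefore show that

$$f(r)=\Phi_{\mathsf S(r)}(0)-\Phi_{\tilde{\mathsf S}(r)}(0)$$

is exponentially small along $z(t)$. Its germs belong to $\mathcal I(P)$ by Lemma B.1 and the closure properties. Corollary B.3 gives $f\equiv0$ on $\mathcal U$.

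We now compare derivatives at $r=0$. View the pairs of inputs as edges of a complete graph. By (9), differentiating $\Phi_S(0)$ along a collection of edges at $S=\mathrm{Id}$ gives

$$\prod_i\Phi^{(d_i)}(0),$$

where $d_i$ is the degree of vertex $i$ in the collection and $\Phi$ is the standard normal distribution function. For $d=0,1,2,3$, the factors $\Phi^{(d)}(0)$ are $\frac12$, $(2\pi)^{-1/2}$, $0$ and $-(2\pi)^{-1/2}$.

Order zero gives $2^{-N}=2^{-\tilde N}$. At first order, every edge contributes the same nonzero number. Each $c_l$ therefore has the same multiplicity in both matrices. This proves (i).

If $\nu$ is untied, matching equal correlations defines a bijection $\pi$ between the two edge sets. The derivative along two different edges vanishes exactly when they share a vertex, so $\pi$ preserves adjacency. Three pairwise adjacent edges form a triangle or a star. Their derivative is zero for a triangle and nonzero for a star, so $\pi$ also preserves three-edge stars.

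Fix a vertex $i$ and two edges containing it. Their images have a unique common vertex $\sigma(i)$. The image of every other edge at $i$ also contains $\sigma(i)$, by preservation of stars. Thus $\pi$ maps the $N-1$ edges at $i$ onto the $N-1$ edges at $\sigma(i)$.

For $N\ge3$, different vertices have different sets of incident edges. Hence $\sigma$ is a permutation and $\pi\{i,j\}=\{\sigma(i),\sigma(j)\}$. It is unique because only the identity fixes every edge. This proves (ii).

### C.2 Separating the moments

Relabel the inputs so that $\tilde C_0=C_0$. The two laws now have the same $S(t)$. Because there are no ties, $\mathcal U$ is the set of all positive-definite $N\times N$ correlation matrices.

Assume that both laws are light-tailed. Put $\mu=\nu-\tilde\nu$, and define

$$M_k(\xi)=\int\langle u,\xi\rangle^k\,\mu(du),\qquad F_k(S)=M_k(\nabla)\Phi_S(0).$$

Each $F_k$ is a linear combination of the $f_\alpha$, so its germs lie in $\mathcal I(P)$.

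Principal minors of a correlation matrix are at most one. The first assertion of Corollary B.3 therefore gives a polynomial bound on $1/\det S(t)$, and hence on $\|S(t)^{-1}\|$. Taylor's formula in (6), with remainder bounded by (10), yields for every fixed $k$

$$0=\sum_{j=0}^k\frac{(-\varepsilon)^j}{j!}F_j(S(t))+O(t^{C_k}\varepsilon^{k+1}).$$

Suppose $F_0,\dots,F_{k-1}$ vanish identically. Dividing by $\varepsilon^k$ shows that $F_k(S(t))$ is exponentially small. Corollary B.3 and induction give

$$F_k(S)=0\qquad\text{for every }k\text{ and every positive-definite correlation matrix }S. \tag{16}$$

The next lemma converts these identities into statements about moments.

**Lemma C.1.** *Let $|I|\ge3$. Let $M\ne0$ be a real homogeneous polynomial in $(\xi_i)_{i\in I}$ whose degree $k$ has the same parity as $|I|$. There is a constant-coefficient differential operator $\mathcal Q$ in the off-diagonal entries of $S_I$ such that*

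$$\mathcal Q\big[M(\nabla)\Phi_{S_I}(0)\big]\Big|_{S=\mathrm{Id}}\ne0.$$

*Moreover, $\mathcal Q$ annihilates every smooth function of $S_J$ when $J\not\supseteq I$.*

*Proof.* Put $\Pi=\prod_{i\in I}\xi_i$ and $Q=\Pi^{2k+1}M$. Each monomial of $Q$ has even degree $2h=(2k+1)|I|+k$. Its exponents are at most $3k+1\le h$.

List its $2h$ factors with equal variables consecutive, and pair position $l$ with position $l+h$. This writes the monomial as a product of terms $\xi_i\xi_j$ with $i\ne j$. Replacing each such term by $\partial/\partial S_{ij}$ defines $\mathcal Q$. Every monomial involves every index in $I$, which proves the last assertion.

Since $\Pi(\nabla)\Phi_{\mathrm{Id}}=\gamma_{\mathrm{Id}}$, identity (9) and Fourier inversion show that the displayed quantity is

$$(\Pi^{2k}M^2)(\nabla)\gamma_{\mathrm{Id}}(0)=\pm(2\pi)^{-|I|}\int\Pi(\xi)^{2k}M(\xi)^2e^{-\|\xi\|^2/2}\,d\xi\ne0.\qquad\square$$

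Apply the lemma to the full input set. By (16),

$$M_k=0\qquad\text{whenever }k\equiv N\pmod2. \tag{17}$$

Every moment of $\mu+(-1)^N\check\mu$ therefore vanishes. Its Fourier transform is holomorphic near $\mathbb R^N$ by the tail assumption, and has zero Taylor series at the origin. Hence this measure is zero. This proves (5) for every $N\ge3$, without using positivity.

If both laws are supported on $[0,\infty)^N$, then (5) shows that $\mu$ is also supported on $(-\infty,0]^N$. It is thus a multiple of the point mass at zero. Its total mass is zero, so $\mu=0$. This proves Theorem 3.1(iii). □

### C.3 Proof of Theorem 3.2

Gaussian symmetry and inclusion–exclusion give

$$\Phi_S(-x)=\sum_{J\subseteq\{1,\dots,N\}}(-1)^{|J|}\Phi_{S_J}(x_J), \tag{18}$$

where the empty term is one.

Suppose the proper marginals of $\mu$ vanish and (5) holds. Put $\Delta=D_\nu(a)-D_{\tilde\nu}(a)$. Integrating (18) at $x=\varepsilon u$ against $\mu$ leaves only the full set:

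$$\Delta=(-1)^N\int\Phi_S(\varepsilon u)\,\mu(du)=(-1)^N\int\Phi_S(-\varepsilon u)\,\check\mu(du)=-\Delta.$$

Thus the curves agree.

Conversely, suppose the curves agree. Appendix C.2 gives (5), (16) and (17). Let $M_k^J$ be the restriction of $M_k$ obtained by setting $\xi_i=0$ for $i\notin J$. Apply $M_k(\nabla)$ to (18) at $x=0$. The left side and the full-set term vanish by (16), so

$$\sum_{J\subsetneq\{1,\dots,N\}}(-1)^{|J|}M_k^J(\nabla)\Phi_{S_J}(0)\equiv0. \tag{19}$$

Fix $I$ with $|I|=N-1\ge3$, and suppose $k\equiv N-1\pmod2$. If $M_k^I\ne0$, apply the operator of Lemma C.1 to (19). It annihilates every term except $J=I$, and that term is nonzero at the identity. This contradiction gives $M_k^I=0$.

For the other parity, $M_k^I=0$ follows from (17). All moments of the marginal of $\mu$ on $I$ therefore vanish, and light tails imply that the marginal is zero. Every proper subset is contained in such an $I$. □

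## D Finite observations and boundary cases

### D.1 Proof of Corollary 3.3

We use Theorem 2 of Sontag (2002). Let $\mathbb X$ and $\mathbb A$ be connected real-analytic manifolds, let $r=\dim\mathbb X$, and let $R:\mathbb X\times\mathbb A\to\mathbb R$ be analytic. Almost every tuple $(a_1,\dots,a_{2r+1})$ has the following property: for all $x,x'\in\mathbb X$, if $R(x,a_j)=R(x',a_j)$ for every $j$, then $R(x,\cdot)\equiv R(x',\cdot)$.

The data tables form an open subset of a product of spheres, of dimension $N(k-1)$. For $k>N$, the rank-deficient matrices form an algebraic set of codimension at least two. The positive matrices of full rank are therefore connected, and so is their image under column normalization.

By Appendix A.1, the response $D_{\nu_Y}(a)=k^{-1}\sum_{l\le k}\Phi_{W_a}(-Y_{l\cdot})$ is analytic in $(Y,a)$. Sontag's theorem upgrades agreement at the chosen scales to agreement on the interval. Theorem 3.1 then identifies the multisets of rows after a column permutation. □

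### D.2 Proof of Corollary 3.4

On $\mathcal P$, the Gram matrix and each value $D_{\nu'}(a)$ depend continuously on $\nu'$. So does

$$\delta(\nu')=\sum_{j\ge1}2^{-j}|D_{\nu'}(a_j)-D_\nu(a_j)|.$$

By Theorem 3.1, $\delta$ vanishes only at relabelings of $\nu$. Compactness bounds it away from zero outside any neighborhood of those laws. Minimality of $\widehat\nu$ gives

$$\delta(\widehat\nu)\le2\sum_{j\le n}2^{-j}|\widehat d(a_j)-D_\nu(a_j)|+2^{-n}.$$

The expectation of the right side tends to zero, by the convergence quoted in Section 2 and dominated convergence. On a cube, weak and Wasserstein convergence coincide. □

### D.3 Proof of Proposition 3.5

(i) For $N=2$, symmetrization preserves $C_0$. The function $\Phi_S(x_1,x_2)$ is symmetric in its arguments, so (6) is unchanged.

(ii) In either case, there are linear maps $O\ne\mathrm{Id}$, arbitrarily close to the identity and of determinant one, such that $OW_aO^{\mathsf T}=W_a$ for all $a$. For equal correlations, take rotations fixing $(1,\dots,1)$. For the linear branch, $W_a=(e^{a^2}-1)C_0$, so take rotations conjugated by $C_0^{1/2}$.

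Choose such an $O$ and a smooth $\psi$ so that $\psi$ and $\psi\circ O$ are different and are both compactly supported in the given ball. Add

$$\eta\,\partial_1\cdots\partial_N(\psi-\psi\circ O)$$

to the density. For small $|\eta|$, this gives pairwise different probability laws. Their proper marginals are unchanged, and hence so is $C_0$. The distribution function changes by $\eta(\psi-\psi\circ O)$, which integrates to zero against every $\gamma_{W_a}$. Equation (8) proves the claim.

(iii) Choose a compactly supported positive law $\nu_0$ and a positive vector $u$ such that $\frac12\nu_0+\frac12\delta_{u+e_1/2}$, after normalization, is admissible and untied. Let $X$ be binomial with parameters $k$ and $1/2$. Mix $\nu_0$ equally with the law of $u+(X/k)e_1$, conditioned first on even $X$ and then on odd $X$.

The difference of the two mixtures is

$$2^{-k}\sum_{j=0}^k(-1)^j\binom kj\,\delta_{u+(j/k)e_1}.$$

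It annihilates polynomials of degree below $k$. For $k\ge3$, the mixtures therefore have the same second moments and the same normalization. As $k\to\infty$, their normalized Gram matrix converges to a positive-definite matrix without ties. After normalization, the spacing $h$ of the displayed atoms is of order $1/k$.

The distance to the set of even atoms is a 1-Lipschitz test function. It shows that the Wasserstein distance is at least $h/2$.

For $a\ge a_0$ we have $W_a\succeq W_{a_0}$, so $\|W_a^{-1}\|$ is bounded uniformly in $a$ and in large $k$. Up to sign, the difference of the curves is $2^{-k}$ times a $k$th finite difference, with step $h$, of $x\mapsto\Phi_{W_a}(-x)$. By (10), its absolute value is at most

$$2^{-k}h^k\sqrt{k!}\,\|W_a^{-1}\|^{k/2}\le(C/k)^{k/2}.\qquad\square$$
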